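# An Existence Result of Lusin Type for Differential Inclusions in Reflexive Spaces, with Surjectivity Consequences

Claude

*Autonomous unpublished manuscript*

We consider the inclusion $\dot x\in F(t,x)$ on a closed set $K\subset[0,1]\times X$, where $X$ is a reflexive Banach space. We assume only that $F$ is bounded and tangent to $K$, with nonempty convex values and a norm × weak sequentially closed graph. Solutions need not exist. We prove that from each initial point there is nevertheless a Lipschitz curve which satisfies the constraint and the inclusion exactly, outside a set of times of arbitrarily small measure. This statement, with the constraint included, characterizes reflexivity. We deduce that $T+\lambda I$ is onto for all $\lambda>0$ when $T$ is a demicontinuous accretive operator defined on the whole of a reflexive space. For an everywhere defined, convex-valued and demi-closed pre-monotone operator $T$ on a Hilbert space, we show that $d/dt+T$ has dense range in $L^1$. The range of $T+\lambda I$, in contrast, need not be dense, even if $T$ is maximal pre-monotone.

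*Keywords:* Differential inclusions, viability, reflexivity, accretive operators, pre-monotone operators, equilibrium problems

*2020 Mathematics Subject Classification:* 34G25, 46B10, 47H05, 47H06

## 1. Introduction

Let $X$ be a real Banach space. Consider a nonempty closed set $K\subset[0,1]\times X$ and a map $F:K\to\mathcal P(X)$ with the following properties:

A1: There is $M>0$ such that each $F(t,x)$ is a nonempty convex subset of the closed ball $B(0,M)$.

A2: If $(t_k,x_k)\to(t,x)$ in $K$, $v_k\in F(t_k,x_k)$ and $v_k\to v$ weakly, then $v\in F(t,x)$.

A3: For all $(t,x)\in K$ with $t<1$ and all $\eta>0$, there exists $(s,y)\in K$ such that
$$t<s\le t+\eta,\qquad \operatorname{dist}\Big(\frac{y-x}{s-t},F(t,x)\Big)\le\eta .$$

Topological terms refer to the norm unless we say otherwise. Property A3 is a tangency condition of the kind used in [9]. It follows from A1 when $K=[0,1]\times X$.

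Given $(0,x_0)\in K$, the problem DI$(F,K)$ asks for a Lipschitz curve $x:[0,1]\to X$ with $x(0)=x_0$ which satisfies, for almost all $t$,
$$(t,x(t))\in K,\qquad \dot x(t)\in F(t,x(t)).\tag{1}$$

In finite dimension, A1–A3 suffice for the existence of solutions. This is Haddad's viability theorem [15], which contains the theorems of Peano and Nagumo. Godunov [14] showed that existence fails in every infinite dimensional space, even for a continuous single-valued $F$ and no constraint. The infinite dimensional theory therefore adds hypotheses. The usual ones are compactness, closedness for the weak topology in the variable $x$, and Lipschitz or dissipativity conditions (see [9], [13]). Another is continuity of $F$ together with values having interior points [12].

In the absence of such hypotheses one works with approximate solutions, whose velocity is taken from the value of $F$ at a nearby point of $K$ (see e.g. [11], [13]). When $F$ is not continuous this is a weak substitute. Such a curve may never return to $K$, and $\dot x(t)$ may stay far from $F(t,x(t))$.

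A similar obstacle appears in the work of Iusem, Kassay and Sosa [17], which motivated this paper. They prove an existence theorem for equilibrium problems in $\mathbb R^n$ which needs no monotonicity, and use it to extend Minty's theorem [23] to *pre-monotone* operators. They conjecture that $T+\lambda I$ is onto for maximal pre-monotone operators in Hilbert spaces, and they propose carrying over to this class as much as possible of the monotone theory. Recent surjectivity theorems beyond monotonicity, such as those in [7], still assume compactness or some form of weak continuity.

Our main result, Theorem 3.2, says that for the evolution problem such assumptions can be exchanged for a small set of times:

*If $X$ is reflexive, A1–A3 hold and $(0,x_0)\in K$, then for every $\varepsilon>0$ there is an $(M+\varepsilon)$-Lipschitz curve starting at $x_0$ which satisfies (1) outside a set of measure at most $\varepsilon$.*

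The conclusion has the form of Lusin's theorem, and of Alberti's theorem on gradients [1]. It is new, to our knowledge, even when $X$ is a Hilbert space and $F$ is a constant ball.

The paper is arranged as follows. Section 2 contains the principle which replaces the Arzelà–Ascoli theorem in our proof. Section 3 proves the main result, and Section 4 shows that it fails, for suitable $K$ and $F$, in every nonreflexive space. In Section 5 we obtain an exact theorem of Minty type for everywhere defined demicontinuous accretive operators on reflexive spaces, together with a set-valued version. This removes the uniform convexity of the dual from a theorem of Browder and Kato. Section 6 deals with evolution problems in Hilbert spaces, for pre-monotone operators with full domain and for equilibrium bifunctions. It also gives a counterexample to the conjecture in [17]. Section 7 discusses what remains open.

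We now fix some terminology. An operator $T:X\to\mathcal P(X)$ has domain $D(T)$ and graph $G(T)$. It is *demi-closed* if $(x_k,u_k)\in G(T)$, $x_k\to x$ and $u_k\to u$ weakly imply $u\in T(x)$. A single-valued operator is *demicontinuous* if it is continuous from the norm topology to the weak one. Let
$$J(x)=\{\zeta\in X^*:\zeta(x)=\|x\|^2=\|\zeta\|^2\}.$$
We call $T$ *accretive* if for all $(x,u),(y,v)\in G(T)$ there is $\zeta\in J(x-y)$ with $\zeta(u-v)\ge0$.

Lebesgue measure is denoted by $|\cdot|$. We use freely that Lipschitz curves in reflexive spaces are differentiable almost everywhere. Also, a Lipschitz map from a nonempty subset of $[0,1]$ to a Banach space extends to $[0,1]$ with the same constant, by continuity and affine interpolation.

## 2. Viable costs

Besides weak compactness, we need two classical properties of reflexive spaces. A point $w$ of a convex set $C$ is a *denting point* if, for each $\delta>0$, there is an open half-space $U$ with $w\in C\cap U\subset B(w,\delta)$.

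**Lemma 2.1.** *Let $Y$ be a reflexive Banach space.*

i) *$Y$ has an equivalent norm whose square is Fréchet differentiable.*

ii) *Every nonempty, closed, bounded and convex subset of $Y$ is the closed convex hull of its denting points.*

**Proof.** See [24] for i). For ii), see [21] and [24], where the statement is obtained for the smaller set of strongly exposed points. □

We write the points of $K$ as $p=(t_p,x_p)$, call $t_p$ the *time* of $p$, and put
$$d(p,q)=|t_q-t_p|+\|x_q-x_p\|.$$

**Definition 2.2.** A *gauge* is a continuous function $g\ge0$, defined on the pairs $(p,q)\in K\times K$ with $t_p\le t_q$, such that $g(p,p)=0$ and
$$g(p,r)\le g(p,q)+g(q,r),\tag{2}$$
$$\|x_q-x_p\|\le t_q-t_p+g(p,q)\tag{3}$$
whenever $t_p\le t_q\le t_r$. It is *viable* if
$$\inf\{g(p,q):q\in K,\ t_q=t\}=0\qquad\text{for all }p\in K,\ t\in[t_p,1].$$

The next lemma is an instance of the ordering principle of Brezis and Browder [6].

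**Lemma 2.3.** *Let $g$ be a gauge, $p_0\in K$, $t\in[t_{p_0},1]$ and $\eta>0$. Assume that for each $p\in K$ with $t_{p_0}\le t_p<t$ there is $q\in K$ with*
$$t_p<t_q\le t,\qquad g(p,q)\le\eta(t_q-t_p).$$
*Then there is $q\in K$ with $t_q=t$ and $g(p_0,q)\le\eta$.*

**Proof.** Write $p\preceq q$ if $t_p\le t_q\le t$ and $g(p,q)\le\eta(t_q-t_p)$. This relation is transitive and closed. By (3), it implies $d(p,q)\le(2+\eta)(t_q-t_p)$.

Choose successively $p_{k+1}\succeq p_k$ whose time is within $2^{-k}$ of $\sup\{t_r:r\succeq p_k\}$. Then $\{p_k\}$ converges to some $q\in K$, and $q\succeq p_k$ for all $k$. If $r\succeq q$, then $t_r\le t_{p_{k+1}}+2^{-k}$ for all $k$, so $t_r=t_q$. The assumption now forces $t_q=t$. □

**Definition 2.4.** A *cost* is a function $c:K\times K\to\mathbb R_+$ such that $c\le d$, (2) holds for all triples, and (3) holds when $t_p\le t_q$.

A cost is 1-Lipschitz in each variable, so it restricts to a gauge. We call the cost viable when this gauge is. One may think of $c(p,q)$ as the total size of the jumps needed to go from $p$ to $q$, when certain motions of speed at most one are free.

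The following theorem is the central step of the paper. Note that the endpoints supplied by the different costs in it need not have any cluster point.

**Theorem 2.5.** *Assume that $X$ is reflexive. If $\mathcal C$ is a nonempty, totally ordered family of viable costs, then its pointwise supremum $\bar c$ is a viable cost.*

**Proof.** Clearly $\bar c$ is a cost. Fix $\tau\in(0,1]$. In this proof we consider only points of $K$ with time at most $\tau$, and we may assume that one of them has time less than $\tau$. Define
$$W(p)=\inf\{\bar c(p,q):t_q=\tau\}.$$
Points with time $\tau$ exist because the members of $\mathcal C$ are viable. Thus $W$ is finite and 1-Lipschitz, it vanishes at time $\tau$, and
$$W(p)\le\bar c(p,q)+W(q).\tag{4}$$
We must show that $W=0$.

Let $Y=X\times\mathbb R$, with $\|(v,a)\|=\|v\|+|a|$, and put $z(p)=(x_p,W(p))$. For $c\in\mathcal C$ and a nonempty, closed, bounded and convex set $C\subset Y$, define
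$$g_{c,C}(p,q)=c(p,q)+\operatorname{dist}\big(z(q)-z(p),(t_q-t_p)C\big).$$
By convexity of $C$, this is a gauge. We call $C$ *sufficient* if
$$\inf\{g_{c,C}(p,q):t_q=t\}=0\qquad\text{for all }c\in\mathcal C,\text{ all }p\text{ and all }t\in[t_p,\tau].$$
By (3), $\|z(q)-z(p)\|\le3(t_q-t_p)+2c(p,q)$. Hence the ball $B(0,3)$ is sufficient.

*Step 1: there is a minimal sufficient set.* By Zorn's Lemma, it is enough to prove that the intersection $C$ of a totally ordered family $\{C_\gamma\}$ of sufficient sets is sufficient. This intersection is nonempty by weak compactness. We use a form of the proximal aiming technique (cf. [11]).

Let $\psi$ be the square of the norm given by Lemma 2.1 i). Fix $c\in\mathcal C$, a point $p_0$ with time $t_0$, a time $t\in[t_0,\tau]$ and $\eta>0$. Put
$$\phi(q)=\min_{w\in C}\psi\big(z(q)-z(p_0)-(t_q-t_0)w\big),$$
$$g(p,q)=c(p,q)+\max\{\phi(q)-\phi(p),0\}.$$
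Then $g$ is a gauge. We check the assumption of Lemma 2.3.

Take $p$ with $t_0\le t_p<t$, and let $w_0\in C$ attain the minimum in $\phi(p)$. Put
$$y=z(p)-z(p_0)-(t_p-t_0)w_0,\qquad \zeta=\psi'(y),$$
and let $w_1$ maximize $\zeta$ on $C$. The weakly compact sets $\{w\in C_\gamma:\zeta(w)\ge\zeta(w_1)+\eta/2\}$ are nested and have empty intersection. Hence one of them is empty, and we fix the corresponding $\gamma$.

Since $C_\gamma$ is sufficient, for each small $h>0$ there are $q$ with $t_q=t_p+h$ and $w\in C_\gamma$ such that
$$c(p,q)+\|z(q)-z(p)-hw\|\le h^2 .$$
Now $(t_p-t_0)w_0+hw_1\in(t_q-t_0)C$. As $\psi$ is Fréchet differentiable and $C_\gamma$ is bounded,
$$\phi(q)\le\psi\big(y+h(w-w_1)+O(h^2)\big)\le\phi(p)+\frac{\eta h}{2}+o(h).$$
Thus $g(p,q)\le\eta h$ for small $h$. Since $\phi(p_0)=0$, Lemma 2.3 gives a point $q$ with $t_q=t$ and $c(p_0,q)+\phi(q)\le\eta$. As $\eta$ is arbitrary, $C$ is sufficient.

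From now on, $C$ denotes a minimal sufficient set.

*Step 2: every denting point $\bar w=(v,a)$ of $C$ satisfies $a\ge0$.* Given $\delta>0$, take an open half-space $U$ with $\bar w\in C\cap U\subset B(\bar w,\delta)$, and let $C'=C\setminus U$.

If $C'\ne\emptyset$, then $C'$ is not sufficient, by minimality. Applying Lemma 2.3 in contrapositive form, we find $c'\in\mathcal C$, $\eta\in(0,\delta]$, a point $p$ and a time $t\in(t_p,\tau]$ such that, with $h=t-t_p$,
$$g_{c',C'}(p,q)>\eta h\qquad\text{whenever }t_q=t.\tag{5}$$
If $C'=\emptyset$, take any $c'\in\mathcal C$ and any $p$ with $t_p<\tau$, and put $t=\tau$, $h=t-t_p$, $\eta=\delta$.

For each $c\in\mathcal C$ with $c\ge c'$, the sufficiency of $C$ provides a point $q_c$ with time $t$ and a vector $w_c\in C$ such that
$$c(p,q_c)+\|z(q_c)-z(p)-hw_c\|\le\eta h .$$
We have $w_c\notin C'$, either by (5) or because $C'$ is empty. Therefore
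$$\|z(q_c)-z(p)-h\bar w\|\le2\delta h.\tag{6}$$
Let $q=q_{c'}$. The points $q_c$ all have the same time, so (6) gives $d(q_c,q)\le4\delta h$. Hence $c(p,q)\le5\delta h$ for all $c\ge c'$, and so $\bar c(p,q)\le5\delta h$.

By (4), $W(q)-W(p)\ge-5\delta h$. The last coordinate in (6) then yields $a\ge-7\delta$. Since $\delta$ is arbitrary, $a\ge0$.

*Step 3: conclusion.* By Step 2 and Lemma 2.1 ii), $C\subset X\times\mathbb R_+$. Since $C$ is sufficient, for every $p$ and every $\eta>0$ there is $q$ with $t_q=\tau$ and $W(q)-W(p)\ge-\eta$. But $W(q)=0$, so $W(p)=0$. □

## 3. An existence result for differential inclusions

In this section $X$ is reflexive and A1–A3 hold. The values of $F$ are then weakly compact. Moreover, for each $\zeta\in X^*$, the function
$$s_\zeta(p)=\max\{\zeta(v):v\in F(p)\}$$
is upper semicontinuous on $K$. This follows from A2 by extracting weakly convergent subsequences of maximizers. Dividing the variable $x$ by $M$, we assume in the proofs of this section that $M=1$.

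For $\delta>0$ and $p\in K$, let $F_\delta(p)$ be the convex hull of the union of the sets $F(r)$ with $r\in K$ and $d(r,p)\le\delta$. A pair $(p,q)\in K\times K$ is *$\delta$-admissible* if
$$0<t_q-t_p\le\delta,\qquad\operatorname{dist}\Big(\frac{x_q-x_p}{t_q-t_p},F_\delta(p)\Big)\le\delta .$$

A *chain* is a finite sequence of points of $K$, called *nodes*. Its *links* are the pairs of consecutive nodes. Times are allowed to decrease along a chain. A *$\delta$-chain* is a chain in which every link is labelled either as a *step* or as a *gap*, and all steps are $\delta$-admissible.

Given a cost $c$, the *price* of a $\delta$-chain is
$$\sum_{\text{steps }(r,r')}c(r,r')+\sum_{\text{gaps }(r,r')}d(r,r').$$
Let $c^\delta(p,q)$ be the infimum of the prices of the $\delta$-chains from $p$ to $q$. Then $c\le c^\delta\le d$, and $c^\delta$ is a cost.

**Proposition 3.1.** *There is a viable cost $c$ such that $c^\delta=c$ for all $\delta>0$.*

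**Proof.** Define
$$e(p,q)=\begin{cases}\operatorname{dist}\big(x_q-x_p,(t_q-t_p)F(p)\big)&\text{if }t_p\le t_q,\\ d(p,q)&\text{if }t_p>t_q.\end{cases}$$
For all $p,q$ we have
$$\|x_q-x_p\|-(t_q-t_p)\le e(p,q)\le d(p,q),$$
and the left hand side satisfies the triangle inequality. Let $c_0(p,q)$ be the infimum, over all chains from $p$ to $q$, of the sum of $e$ over the links. It follows that $c_0$ is a cost. It is viable by A3 and Lemma 2.3.

By Theorem 2.5 and Zorn's Lemma, the set of viable costs which dominate $c_0$ has a maximal element $c$. It remains to show that $c^\delta$ is viable, since then $c^\delta=c$ by maximality.

Take $p\in K$, $t\in(t_p,1]$ and $0<\eta\le\min\{1,\delta/2\}$. Put $h=\min\{\delta/5,t-t_p\}$, and choose $q$ with $t_q=t_p+h$ and $c(p,q)<\eta h$. We claim that $(p,q)$ is $\delta$-admissible.

Since $c_0\le c$, there is a chain from $p$ to $q$ along which the sum of $e$ is less than $\eta h$. Let $b$ be the total decrease of time along its backward links. Then $b<\eta h$, and the other links increase time by $h+b$ in total. The sum of $d$ over all links is at most $2(h+b)+\eta h\le5h$. Thus every node lies within distance $\delta$ of $p$.

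Adding the increments of $x$ along the chain, we obtain $v\in F_\delta(p)$ with
$$\|x_q-x_p-(h+b)v\|\le\eta h.$$
Hence $\|x_q-x_p-hv\|\le2\eta h\le\delta h$, which proves the claim. Therefore $c^\delta(p,q)\le c(p,q)<\eta h$, and $c^\delta$ is viable by Lemma 2.3. □

**Theorem 3.2.** *Assume that $X$ is reflexive and that $F,K$ satisfy* A1–A3. *For all $(0,x_0)\in K$ and $\varepsilon>0$, there is an $(M+\varepsilon)$-Lipschitz curve $x:[0,1]\to X$ with $x(0)=x_0$ which satisfies* (1) *outside a set of measure at most $\varepsilon$.*

**Proof.** Fix $\eta\in(0,1/2)$, and put $\delta_k=\eta/k$ and $L=(1+\eta)(1+2\eta)$. We will construct an $L$-Lipschitz curve whose exceptional set has measure at most $6\eta$.

Let $c$ be given by Proposition 3.1, and let $p_0=(0,x_0)$. Choose $q$ with $t_q=1$ and $c(p_0,q)<\eta^2$. There is a $\delta_1$-chain $\Gamma_1$ from $p_0$ to $q$ with price less than $\eta^2$. Given $\Gamma_k$, we keep its gaps and replace each of its steps by a $\delta_{k+1}$-chain with the same endpoints. Since $c^{\delta_{k+1}}=c$, this can be done so that the resulting chain $\Gamma_{k+1}$ still has price less than $\eta^2$. Nodes and gaps, once created, belong to all later chains.

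For each gap $(r,r')$ created in this process, place a mass $d(r,r')$ at the point $t_r$. The resulting measure $\mu$ on $\mathbb R$ has total mass at most $\eta^2$. Let $E$ be the set of those $t\in(0,1)$ which are not the time of any node and satisfy
$$\mu([t-\rho,t+\rho])\le\eta\rho\qquad\text{for all }\rho>0.\tag{7}$$
There are countably many nodes, so the Hardy–Littlewood maximal inequality gives $|E|\ge1-6\eta$.

*Construction of the curve.* Fix $t\in E$. No gap $(r,r')$ has its two times on opposite sides of $t$, for otherwise (7) would fail with $\rho=d(r,r')$. Steps go forward in time. Hence $\Gamma_k$ crosses the time $t$ exactly once, and does so by a step, which we call $(a_k,b_k)$.

Let $r$ be a node of $\Gamma_k$ with $t_r<t$, and consider the part of $\Gamma_k$ from $r$ to $a_k$. Let $t-\rho$ be the smallest time on this part, and let $S$ be the sum of $d$ over its gaps. By (7), $S\le\eta\rho$. Time decreases only along gaps, so $\rho\le t-t_r+S$. It follows that $S\le2\eta(t-t_r)$.

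The increments along a step satisfy $\|\Delta x\|\le(1+\eta)\Delta t$. Along a gap of length $d$ they satisfy $\|\Delta x\|\le(1+\eta)(\Delta t+d)$. Summing, we get
$$\|x_{a_k}-x_r\|\le(1+\eta)(t-t_r+S)\le L(t-t_r).\tag{8}$$
If $t_r>t$, the same argument, applied to the largest time on the part from $b_k$ to $r$, gives $\|x_r-x_{b_k}\|\le L(t_r-t)$.

Taking $r=a_j$ with $j\le k$ in (8), we see that $\{x_{a_k}\}$ is a Cauchy sequence. Call its limit $x(t)$. Both $a_k$ and $b_k$ converge to $(t,x(t))$, which therefore lies in $K$. Moreover,
$$\|x(t)-x_r\|\le L|t-t_r|\qquad\text{for all }t\in E\text{ and all nodes }r.\tag{9}$$
Put $x(0)=x_0$. Each point $(s,x(s))$ with $s\in E\cup\{0\}$ is a limit of nodes, so (9) shows that $x$ is $L$-Lipschitz on $E\cup\{0\}$. Extend it to an $L$-Lipschitz curve on $[0,1]$. By (9), every node $r$ satisfies
$$\|x(t_r)-x_r\|\le2L\operatorname{dist}(t_r,E).\tag{10}$$

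*Verification of the inclusion.* Almost every $t\in E$ is both a density point of $E$ and a point of differentiability of $x$. Fix such a $t$, and put
$$h_k=t_{b_k}-t_{a_k},\qquad v_k=\frac{x_{b_k}-x_{a_k}}{h_k}.$$
We have $t_{a_k}<t<t_{b_k}$ and $h_k\to0$. By density, the distances from $t_{a_k}$ and $t_{b_k}$ to $E$ are $o(h_k)$. Thus (10) implies $v_k\to\dot x(t)$.

Since $(a_k,b_k)$ is $\delta_k$-admissible, every $\zeta\in X^*$ satisfies
$$\zeta(v_k)\le\sup\{s_\zeta(r):r\in K,\ d(r,a_k)\le\delta_k\}+\delta_k\|\zeta\|.$$
By upper semicontinuity, $\zeta(\dot x(t))\le s_\zeta(t,x(t))$. As $F(t,x(t))$ is closed and convex, it contains $\dot x(t)$. □

A change of the time variable gives the same result on any compact interval. The exceptional set cannot be removed in any infinite dimensional space, as one sees by truncating the continuous field of [14] away from the initial point.

## 4. A characterization of reflexivity

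A set-valued map on an interval which has nonempty compact values, and is Lipschitz for the Hausdorff distance, admits a Lipschitz selection ([16], [10]). Compactness of the values cannot be dropped (see [10]). Theorem 3.2 yields a substitute for arbitrary closed values, and this substitute is available exactly in reflexive spaces.

**Theorem 4.1.** *For a real Banach space $X$, the following statements are equivalent.*

i) *$X$ is reflexive.*

ii) *The conclusion of Theorem 3.2 holds for all $F,K$ satisfying* A1–A3.

iii) *If $\Phi:[0,1]\to\mathcal P(X)$ has nonempty closed values (possibly unbounded) and is Lipschitz for the Hausdorff distance, then for each $\varepsilon>0$ it has a Lipschitz selection on a set of measure at least $1-\varepsilon$.*

iv) *Every $\Phi$ as in* iii) *has a Lipschitz selection on some set of positive measure.*

**Proof.** i) ⇒ ii) is Theorem 3.2, and iii) ⇒ iv) is trivial.

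ii) ⇒ iii) Let $K$ be the graph of $\Phi$, which is closed. Let $F$ be constantly equal to $B(0,M)$, where $M>0$ is a Lipschitz constant of $\Phi$. Then A1–A3 hold.

iv) ⇒ i) Suppose that $X$ is not reflexive. By a theorem of James [18], there are a sequence $\{e_n\}_{n\ge1}$ in the unit ball of $X$ and a bounded sequence $\{\zeta_m\}_{m\ge1}$ in $X^*$ such that
$$\zeta_m(e_n)=1\ \text{ if }m\le n,\qquad \zeta_m(e_n)=0\ \text{ if }m>n.$$
Let $Y$ be the closed linear span of $\{e_n\}$. Then $\zeta_m(y)\to0$ for all $y\in Y$. Define the closed sets
$$\Phi(t)=\{y\in Y:\ t-\zeta_m(y)\in2^{-m}\mathbb Z\ \text{ for all }m\ge1\}.$$

For $h\in[0,1]$, write $h=\sum_{n\ge1}\beta_n2^{-n}$ with $\beta_n\in\{0,1\}$, and put $y_h=\sum_{n\ge1}\beta_n2^{-n}e_n$. Then $\|y_h\|\le h$ and
$$h-\zeta_m(y_h)=\sum_{n<m}\beta_n2^{-n}\in2^{-m}\mathbb Z.$$
Hence $\Phi(t+h)=\Phi(t)+y_h$ whenever $t+h\le1$. Since $0\in\Phi(0)$, the map $\Phi$ has nonempty values and is 1-Lipschitz.

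Let $x$ be a Lipschitz selection of $\Phi$ on a measurable set $E$, extended to a Lipschitz curve in $Y$. The functions $\varphi_m(t)=t-\zeta_m(x(t))$ have a common Lipschitz constant and converge pointwise to $t$. Thus $\int_A\varphi_m'\to|A|$ for every interval $A\subset[0,1]$. As the derivatives are uniformly bounded, the same holds for every measurable $A\subset[0,1]$.

On the other hand, $\varphi_m$ takes only countably many values on $E$, so $\varphi_m'=0$ almost everywhere on $E$. Therefore $|E|=0$, and iv) fails. □

## 5. The surjectivity theorem for accretive operators

The curves of Theorem 3.2 take their velocities from the values of $F$ at their own positions. This allows us to compare two of them without any smoothness of the norm. We use Kato's lemma [19]: if a curve $y$ and its norm are both differentiable at an interior time $t$, then
$$\|y(t)\|\,\frac{d}{dt}\|y(t)\|=\zeta(\dot y(t))\qquad\text{for all }\zeta\in J(y(t)).\tag{11}$$

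**Proposition 5.1.** *Assume that $X$ is reflexive, that* A1–A3 *hold, and that $-F(t,\cdot)$ is accretive for each $t$. Then* DI$(F,K)$ *has a solution for every $(0,x_0)\in K$.*

**Proof.** Let $x_n$ be given by Theorem 3.2 with $\varepsilon=1/n$, and let $E_n$ be a set of measure at least $1-1/n$ on which it satisfies (1). By (11), the derivative of $\|x_n-x_m\|$ is nonpositive almost everywhere on $E_n\cap E_m$. Elsewhere it is at most $2(M+1)$. Hence
$$\|x_n(t)-x_m(t)\|\le2(M+1)\Big(\frac1n+\frac1m\Big),$$
and $\{x_n\}$ converges uniformly to a Lipschitz curve $x$. Every $t$ is a limit of times $t_n\in E_n$, so $(t,x(t))\in K$.

Let $x$ be differentiable at $t<1$, and take $\zeta\in X^*$. For small $h>0$, let $S_h$ be the supremum of $s_\zeta$ over the points of $K$ within distance $(M+3)h$ of $(t,x(t))$. Integrating $\zeta(\dot x_n)$ over $[t,t+h]$ and letting $n\to\infty$, we get
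$$\zeta(x(t+h)-x(t))\le hS_h.$$
Dividing by $h$ and letting $h\to0$ gives $\zeta(\dot x(t))\le s_\zeta(t,x(t))$. Thus $\dot x(t)\in F(t,x(t))$. □

**Theorem 5.2.** *Let $X$ be reflexive. Assume that $T:X\to\mathcal P(X)$ is accretive, locally bounded, convex-valued and demi-closed, and that $D(T)=X$. Then $T+\lambda I$ is onto for all $\lambda>0$.*

**Proof.** Fix $b\in X$, and let $A=T+\lambda I-b$. Given $x_0$, choose $r,M>0$ such that $A$ is bounded by $M$ on $B(x_0,r)$. The map $F(t,x)=-A(x)$ satisfies A1–A3 on the cone
$$K=\{(t,x):0\le t\le r/M,\ \|x-x_0\|\le Mt\}.$$
By Proposition 5.1, the inclusion $\dot x\in-A(x)$ has a local Lipschitz solution from every initial point.

The rest of the argument is classical. By (11), any two solutions satisfy
$$\|x(t)-y(t)\|\le e^{-\lambda t}\|x(0)-y(0)\|.$$
In particular there is a unique maximal solution $x:[0,t^*)\to X$ starting at $0$. Let $\ell$ be its Lipschitz constant near $t=0$. Comparing $x$ with $x(\cdot+h)$, we get $\|\dot x(t)\|\le\ell e^{-\lambda t}$ almost everywhere. Hence $x(t)$ has a limit $\bar x$ as $t\to t^*$, and local existence forces $t^*=\infty$.

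Choose $t_k\to\infty$ with $-\dot x(t_k)\in A(x(t_k))$ and $\dot x(t_k)\to0$. Since $A$ is demi-closed, $0\in A(\bar x)$. □

**Corollary 5.3.** *If $X$ is reflexive and $T:X\to X$ is demicontinuous and accretive, then $T+\lambda I$ is onto for all $\lambda>0$.*

**Proof.** Weakly convergent sequences are bounded, so $T$ is locally bounded. The other assumptions of Theorem 5.2 are clear. □

Corollary 5.3 goes back to Browder [8] and Kato [19] when $X^*$ is uniformly convex. In arbitrary Banach spaces, the conclusion was proved by Martin [22] for norm continuous operators, and by Bothe [5] for norm upper semicontinuous operators with compact convex values. We know of no earlier proof for demicontinuous operators on a general reflexive space. Accretivity depends on the norm, so the result cannot be reduced to the earlier ones by renorming.

## 6. Pre-monotone operators and equilibrium problems

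In this section $H$ is a real Hilbert space. Following [17], we call $T:H\to\mathcal P(H)$ *pre-monotone* if there is a function $\sigma:D(T)\to\mathbb R_+$ such that
$$\langle u-v,x-y\rangle\ge-\sigma(y)\|x-y\|\qquad\text{for all }(x,u),(y,v)\in G(T).\tag{12}$$
We consider only operators with $D(T)=H$. Such an operator is *maximal pre-monotone* if, for some $\sigma$, it satisfies (12) and has no proper extension which does. It is then convex-valued. If this $\sigma$ is upper semicontinuous, passing to the limit in (12) shows that the operator is also demi-closed.

The local boundedness in the next lemma was proved in [17] in finite dimension and in [3] in Banach spaces. We give the argument because we need the estimate (13).

**Lemma 6.1.** *If $T$ is pre-monotone and $D(T)=H$, then $T$ is locally bounded, and there are $a\in H$ and $r,\beta>0$ such that*
$$r\|u\|\le\langle u,x-a\rangle+\beta(\|x-a\|+r)\qquad\text{for all }(x,u)\in G(T).\tag{13}$$

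**Proof.** By (12), the closed sets
$$A_n=\{y:\langle u,y-x\rangle\le n\|y-x\|\ \text{ for all }(x,u)\in G(T)\},\qquad n\ge1,$$
cover $H$. By Baire's theorem, some $A_\beta$ contains a ball $B(a,r)$. Taking the supremum over $y$ in this ball gives (13).

Given $\bar x$, let $b=2\bar x-a$, and choose $n$ with $b\in A_n$. Since $x-a=(b-x)+2(x-\bar x)$, (13) yields
$$(r-2\|x-\bar x\|)\|u\|\le n\|b-x\|+\beta(\|x-a\|+r).$$
Thus $T$ is bounded on $B(\bar x,r/4)$. □

For maximal monotone $T$, the inclusion $0\in\dot x+T(x)$ is solvable by Kōmura's theorem [20]. The next result is its counterpart under the assumptions of Theorem 4.2 in [17], with closedness read as demi-closedness.

**Theorem 6.2.** *Assume that $T:H\to\mathcal P(H)$ is pre-monotone, convex-valued and demi-closed, and that $D(T)=H$. Take $x_0\in H$, $g\in L^1(0,1;H)$ and $\varepsilon>0$. Then there are $\tilde g\in L^1(0,1;H)$ and an absolutely continuous curve $x:[0,1]\to H$ with $x(0)=x_0$ such that*
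$$\tilde g(t)\in\dot x(t)+T(x(t))\ \text{ a.e.},\qquad \|\tilde g-g\|_{L^1}+|\{\tilde g\ne g\}|\le\varepsilon .$$

**Proof.** By Lusin's theorem and affine interpolation, $g$ becomes continuous after a change which is small in $L^1$ and confined to a set of small measure. We may therefore assume that $g$ is continuous.

An *arc* on $[0,\tau]$ will mean a pair $(x,w)$, with $x$ absolutely continuous and $w$ integrable, such that $x(0)=x_0$ and
$$g+w\in\dot x+T(x)\ \text{ a.e.},\qquad \int_0^\tau\|w\|\,dt+|\{w\ne0\}|\le\varepsilon\tau .$$

We show first that every arc with $\tau<1$ can be prolonged. By Lemma 6.1, there are $\rho,M>0$ such that $g(t)-T(y)\subset B(0,M)$ for all $t$ and all $y\in B(x(\tau),\rho)$. Take $h>0$ with $\tau+h\le1$ and $(M+1)h\le\rho$. Apply Theorem 3.2 on $[\tau,\tau+h]$ to
$$F(t,y)=g(t)-T(y),\qquad K=\{(t,y):\|y-x(\tau)\|\le M(t-\tau)\}.$$
We obtain an $(M+1)$-Lipschitz continuation of $x$ which satisfies $g\in\dot x+T(x)$ outside a set $N$ with $|N|\le\varepsilon h/(2M+2)$.

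Let $u^0(t)$ be the element of least norm in $T(x(t))$. This function is strongly measurable. Indeed, $\|u^0\|$ is lower semicontinuous by demi-closedness, so its restrictions to suitable compact sets of nearly full measure are continuous. On each such set, demi-closedness and the uniqueness of the element of least norm show that $u^0$ is weakly continuous, hence continuous.

Put $w=\dot x+u^0-g$ on $N$, and $w=0$ on the rest of $(\tau,\tau+h]$. Since $\|w\|\le2M+1$ on $N$, this prolongs the arc.

Next, for any arc, let $u=g+w-\dot x$. By (13),
$$\frac12\frac{d}{dt}\|x-a\|^2+r\|u\|\le(\|g+w\|+\beta)\|x-a\|+\beta r .$$
Integration bounds first $\max\|x-a\|$ and then $\int\|u\|$, by constants independent of the arc. Hence $\int\|\dot x\|$ is bounded in the same way.

Start with the trivial arc on $\{0\}$, and prolong it repeatedly. At the $k$-th stage, choose the final time within $1/k$ of the supremum of the available final times. By the bound just obtained, the union of these arcs extends to an arc on a closed interval $[0,\tau^*]$. This arc cannot be prolonged, so $\tau^*=1$. Take $\tilde g=g+w$. □

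Thus $d/dt+T$, with any initial condition, has dense range. The stationary analogue is false, even for maximal operators. In particular, the conjecture of [17] fails in infinite dimension.

**Example 6.3.** By [4], there is a Lipschitz retraction of the unit ball of $\ell^2$ onto its sphere. Composing it with the projection onto the ball, we get a $\Lambda$-Lipschitz map $R:\ell^2\to\ell^2$ with $\|R(a)\|=1$ for all $a$, and $R(a)=a/\|a\|$ for $\|a\|\ge1$.

The number $\langle R(a)-R(b),a\rangle$ is nonnegative if $\|a\|\ge1$, and at least $-2$ otherwise. Therefore
$$\langle R(a)-R(b),a-b\rangle\ge-\min\{\Lambda\|a-b\|^2,4\}.$$
On $H=(\ell^2)^m$, define $Q(x)=(R(2^kx_k))_{k=1}^m$. For $s=\|x-y\|>0$,
$$\langle Q(x)-Q(y),x-y\rangle\ge-\sum_{2^k\le1/s}\Lambda2^ks^2-\sum_{2^k>1/s}4\cdot2^{-k}\ge-\theta s,$$
where $\theta=2\Lambda+8$ does not depend on $m$. By Zorn's Lemma, $Q$ has an extension $T$ which is maximal for (12) with $\sigma\equiv\theta$. This $T$ is maximal pre-monotone and satisfies all the assumptions of Theorem 6.2.

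Take $u\in T(x)$. Using (12) with $y=x+h(u-Q(x))$ and $v=Q(y)$, and letting $h\to0^+$, we find $\|u-Q(x)\|\le\theta$. Now let $0<\lambda\le1$. Considering separately the cases $\|x_k\|\ge2^{-k}$ and $\|x_k\|<2^{-k}$, we see that $\|R(2^kx_k)+\lambda x_k\|\ge1/2$. Hence
$$\|u+\lambda x\|\ge\frac{\sqrt m}{2}-\theta .$$
For large $m$, the range of $T+\lambda I$ misses the unit ball for every $\lambda\in(0,1]$.

We turn finally to equilibrium problems. As explained in [17], their existence theory in infinite dimension uses some monotonicity-like property when the bifunction is only norm upper semicontinuous. The associated evolution problem needs no such property, once a small set of times is excluded.

**Theorem 6.4.** *Let $C\subset H$ be nonempty, closed and convex, and let $M>0$. Assume that $f:C\times C\to\mathbb R$ vanishes on the diagonal, that each $f(\cdot,y)$ is upper semicontinuous, and that each $f(x,\cdot)$ is convex and $M$-Lipschitz. Then for all $x_0\in C$ and $\varepsilon>0$ there is a Lipschitz curve $x:[0,1]\to C$ with $x(0)=x_0$ such that, outside a set of times of measure at most $\varepsilon$,*
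$$\langle\dot x(t),y-x(t)\rangle+f(x(t),y)\ge0\qquad\text{for all }y\in C.$$

**Proof.** Let $K=[0,1]\times C$ and
$$F(t,x)=\{v\in B(0,M):\langle v,y-x\rangle+f(x,y)\ge0\ \text{ for all }y\in C\}.$$
These sets are convex, and A2 follows from the upper semicontinuity of $f(\cdot,y)$.

Fix $x\in C$. The function $f(x,\cdot)$ has a convex $M$-Lipschitz extension to $H$. Hence there is $u\in B(0,M)$ with $f(x,y)\ge\langle u,y-x\rangle$ for all $y\in C$. Let $v$ be the projection of $-u$ onto the closed tangent cone of $C$ at $x$. Then $\|v\|\le M$ and $\langle u+v,y-x\rangle\ge0$ for all $y\in C$, so $v\in F(t,x)$. Also $\operatorname{dist}(x+hv,C)=o(h)$ as $h\to0^+$. Thus A1 and A3 hold.

Apply Theorem 3.2, and compose the curve with the projection onto $C$. On the set where (1) holds, this changes neither the curve nor, almost everywhere, its derivative. □

## 7. Final remarks

The counterexample in Theorem 4.1 depends on the constraint $K$. We have not determined whether Theorem 3.2 holds in nonreflexive spaces when $K=[0,1]\times X$ and $F$ is single-valued and demicontinuous. Likewise, we do not claim that reflexivity is necessary in Corollary 5.3.

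Theorem 6.2 has two limitations. It assumes $D(T)=H$, and it controls the correction $\tilde g-g$ in $L^1$ and in the measure of its support, but not uniformly. When (12) holds with $\sigma\equiv\theta$, it is natural to ask whether one can also achieve $\|\tilde g-g\|_{L^\infty}\le\kappa\theta$ with an absolute constant $\kappa$. Example 6.3 shows that no bound of this kind holds for the stationary problem. For the evolution problem we do not know the answer.

Lastly, the proof of Theorem 3.2 uses Zorn's Lemma twice, and gives no procedure for computing the curve or the exceptional set. A constructive proof would be of interest even in Hilbert spaces.
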